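# Learning by Cutting at the Ends of a Ranked Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of ranked range (AoRR) loss of Hu, Ying, Wang and Lyu drops the $m$ largest individual losses to resist outliers, and drops the smallest ones to protect minority sub-groups. It is non-convex and hard to approximate in the worst case. We show that its global optimum can be approximately matched in polynomial time on the multi-modal data it was designed for.

Suppose the data consist of $K$ log-concave sub-groups with arbitrary weights, means and covariances, and an adversary replaces $m$ of the $n$ examples. We build a tree of linear tests whose ranked-range hinge loss is within a factor $1+\alpha$ of that of every nontrivial linear predictor, after dropping $\mathrm{poly}(\alpha^{-1}\log 2K)\,m+\varepsilon n$ losses instead of $m$. In particular, halfspaces over an arbitrary log-concave mixture can be learned with an $\eta$ fraction of outliers to error $\mathrm{polylog}(K)\,\eta+\varepsilon$ in time $\mathrm{poly}(d,K,1/\varepsilon)$. No margin or separation is assumed. In quasi-polynomial time the error improves to the optimal $O(\eta)+\varepsilon$.

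## 1 Introduction

A few examples with large loss may be outliers, which a learner should ignore, or a minority sub-group, which it should fit. Hu et al. [17] address both cases with one objective, the average of the losses ranked $m+1$ to $k$. They motivate it with multi-modal and imbalanced Gaussian data containing outliers, and optimize it with the difference-of-convex algorithm (DCA). DCA only guarantees a critical point. This leaves open whether any efficient method attains what the global minimizer promises.

Existing theory does not cover this setting. Without distributional assumptions the problem is intractable [2, 10]. Efficient robust learners assume a single log-concave population, or a mixture with a margin. One could estimate the mixture first, but even for Gaussians this requires $d^{\Omega(K)}$ resources in the statistical query model [14].

In this work, we use a ranked range to divide the data. When the values of a linear function spread widely over a range of ranks, we cut the space at one of the two ends of that range, chosen at random. Such cuts need not identify any sub-group. Even so, polynomially many of them leave cells in which a convex loss can be trusted. Our contributions are as follows:

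- We introduce a random cut that, however often it is repeated, does not break any log-concave sub-group into many small pieces.
- We give a polynomial-time learner that competes with the global optimum of AoRR for all $(m,k)$ at once. It does not need to know the number of outliers.
- We learn halfspaces over arbitrary log-concave mixtures to error $\mathrm{polylog}(K)\,\eta+\varepsilon$ in polynomial time, and to error $O(\eta)+\varepsilon$ in quasi-polynomial time.
- We extend these guarantees to top-$k$ multi-label learning.

## 2 Cutting a Ranked Range

Every feature vector $x\in\mathbb R^d$ has last coordinate $1$, so linear functions include an intercept. We write $[z]_+=\max\{0,z\}$, and $\log$ has base 2. For a finite multiset $X$, $\mathbb E_X$ is the average over $X$ and $\Sigma_X=\mathbb E_X\,xx^\top$.

Log-concave measures may be supported on an affine subspace. They include all Gaussians, uniform measures on convex bodies and point masses. They remain log-concave when restricted to a convex set. Running times treat arithmetic, eigendecomposition, and linear and semidefinite programming as polynomial-time primitives.

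Fix $t_0=2^{-70}$, $c_0=2^{-12}$ and $\kappa_0=2^{28}$. Given $K\ge1$ and $\alpha\in(0,1]$, set

$$L=2^{83}\log^{10}(1/\delta),\qquad \kappa=2^{44}L,\qquad B=5(100\kappa)^4,\qquad \rho=\frac{\alpha}{16B},\tag{1}$$

where $\delta$ is the largest number in $\{\frac12,\frac14,\dots\}$ with $\delta\le\rho/(512\kappa_0K)$. Since $\rho$ depends on $\delta$ only through a logarithm, $1/\delta=\mathrm{poly}(K/\alpha)$. The constants are not optimized.

For a multiset $X$ and a vector $v$, let $T(r)$ be the fraction of $x\in X$ with $|v^\top x|>r$.

**Definition 1.** A pair $(v,r)$ with $r>0$ is a *wide range* of $X$ if $t=T(r)$ and $t'=T(23r)$ satisfy $t\le t_0$ and $t'\ge\max\{t^2,\delta\}$.

Thus the sorted values $|v^\top x|$ fall by a factor of 23 between ranks $t'|X|$ and $t|X|+1$. For a given $v$, such an $r$ can be found by sorting.

The *range cut* takes $\bar r=r$ with probability $t'/t^{3/4}$, and $\bar r=23r$ otherwise. It divides the space into three convex sets:

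$$Q_1=\{|v^\top x|\le\bar r\},\qquad Q_2=\{v^\top x>\bar r\},\qquad Q_3=\{v^\top x<-\bar r\}.$$

**Proposition 1.** *Let $p$ be the uniform distribution on $X$, $\nu$ any log-concave probability measure, and $\nu'$ any probability measure. The cut at a wide range of $X$ satisfies*

$$\mathbb E\sum_{i=1}^3\big(\nu(Q_i)\,p(Q_i)\,\nu'(Q_i)\big)^{0.33}\le1.$$

The proof is in Appendix A.1. With exponent $1/3$ this is Hölder's inequality and holds for every cut. The smaller exponent penalizes small cells. It is possible because a log-concave tail cannot follow $T$ at both ends of a wide range.

We search for wide ranges with a semidefinite program. Let $\mathcal M$ be the cone of fully symmetric 4-tensors $M$ with $M(A,A)\ge0$ for all symmetric $A$, where $M(A,A')=\sum M_{abce}A_{ab}A'_{ce}$. Put $\tau_M(x)=M(xx^\top,xx^\top)$. The cone contains $v^{\otimes4}$, for which $\tau_M(x)=(v^\top x)^4$.

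By symmetry, $M(xx^\top,zz^\top)=M(A,A)\ge0$ with $A=(xz^\top+zx^\top)/2$. So on positive semidefinite matrices $M$ is nonnegative and monotone in each argument.

> **Algorithm 1: Trimming a multiset $X$ of size $N$**
>
> Set $P\leftarrow X$. Repeat $\lceil\rho N\rceil$ times:
>
> 1. Maximize $\mathbb E_P\,\tau_M$, within a factor 2, over $M\in\mathcal M$ with $M(\Sigma_P,\Sigma_P)\le1$. If the value found is at most $\kappa/2$, **return** $P$.
> 2. For each $z\in P$, write the positive semidefinite matrix $M(zz^\top,\cdot)$ as a sum of at most $d$ terms $vv^\top$. If one of these $v$ has a wide range on $X$, **return** that range.
> 3. Delete one point of $P$, chosen with probability proportional to $\tau_M$.
>
> If the loop ends, **return** *fail*.

**Definition 2.** A multiset $G$ is *regular* if $\mathbb E_G\,\tau_M\le\kappa_0M(\Sigma_G,\Sigma_G)$ for all $M\in\mathcal M$. It is *stably regular* if every subset of size at least $(1-c_0)|G|$ is regular.

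**Proposition 2.** *If Algorithm 1 returns $P$, then $|P|\ge(1-\rho)N$ and*

$$\mathbb E_P(v^\top x)^2\le\kappa\,(\mathbb E_P|v^\top x|)^2\quad\text{for all }v.\tag{2}$$

*If all but $\rho N/4$ points of $X$ lie in disjoint stably regular sets, each of size at least $8\kappa_0\delta N$, then it fails with probability at most $\exp(-c_0^2\rho N/32)$.*

The proof is in Appendix A.2. The usual moment bounds for a mixture scale with the inverse of its smallest weight (see [4]), which is at least $K$. Here $\kappa$ is polylogarithmic in $K$.

Step 3 follows the filtering method of [12]. Branching in place of discarding appears in the multifilter of [16], whose branches overlap. Our branches are disjoint, so no outlier is counted twice.

## 3 AoRR Aggregate Loss

A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ *has $K$ sub-groups* if it is a sum of $K$ finite log-concave measures $\mu_j$, each carrying one fixed label. Sub-groups may overlap, and the classes need not be separable. We draw $n$ independent examples. An adversary inspects them and replaces $m_0$ of them arbitrarily, as in the nasty noise model [9]. We write $\mathcal R(h)$ for the error of $h$ on the clean distribution and $\widehat{\mathcal R}(h)$ for its error on the observed sample.

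An individual loss is a convex function $s:\mathbb R\to[0,\infty)$ with $s(0)=1$, such as the hinge loss or the base-2 logistic loss. Let $S(\theta)=\{s(y_i\theta^\top x_i)\}_{i=1}^n$ be the losses on the observed sample, and let $s_{[i]}(\theta)$ be the $i$-th largest. Following [17],

$$\psi_{m,k}(S(\theta))=\sum_{i=m+1}^ks_{[i]}(\theta),\qquad \mathcal L_{aorr}(S(\theta))=\frac{\psi_{m,k}(S(\theta))}{k-m}.$$

The predictor $\theta=0$ has AoRR loss $1$, so we compete with the predictors that do better.

For a cell $Q$, let $X_\sigma$ be the observed points in $Q$ with label $\sigma$, and $N_\sigma=|X_\sigma|$. Given an accuracy $\varepsilon$ and a failure probability $\beta$, set $\zeta=(\beta\varepsilon/(24K^2))^{100}$.

> **Algorithm 2: Processing a cell $Q$**
>
> Start with the whole space, and recurse on the parts of every cut.
>
> 1. If $\min_\sigma N_\sigma<\zeta n$, make $Q$ a *small leaf* and predict the majority label.
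> 2. Run Algorithm 1 on $X_+$ and on $X_-$. If a run returns a wide range, make its range cut. Otherwise, if a run fails, make $Q$ a *failed leaf* and predict the majority label.
> 3. Otherwise let $P_+,P_-$ be the returned sets, with averages $\mathbb E_+,\mathbb E_-$. Test by linear programming whether
> $$\mathbb E_\sigma[v^\top x]\le B\,\mathbb E_{-\sigma}[v^\top x]_+\quad\text{for all }v\text{ and both }\sigma.\tag{3}$$
> If $(v,\sigma)$ violates (3), make a *label cut* into $\{v^\top x>\mathbb E_\sigma|v^\top x|/4\}$ and its complement.
> 4. Otherwise make $Q$ a *fitted leaf*. Let $\hat\theta$ minimize the total hinge loss on $P_+\cup P_-$. Predict $\mathrm{sign}(\hat\theta^\top x-c)$, where $c\in[-\infty,\infty]$ minimizes the number of errors on $X_+\cup X_-$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\alpha,\beta,\varepsilon\in(0,1]$, let the clean distribution have $K$ sub-groups, and let $n\ge(2dK/(\alpha\beta\varepsilon))^C$. With probability at least $1-\beta$, the classifier $h$ built by Algorithm 2 satisfies*

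$$\max\{\mathcal R(h),\widehat{\mathcal R}(h)\}\le(1+\alpha)\frac{\psi_{m,k}(S(\theta))}{2n}+\Lambda\frac mn+\varepsilon\tag{4}$$

*simultaneously for all $m_0\le m<k\le n$, all individual losses, and all $\theta$ with $\mathcal L_{aorr}(S(\theta))<1$.*

*(a) With Algorithm 1 as stated, $\Lambda=C\alpha^{-2}\log^C(2K/\alpha)$ and the running time is polynomial in $n$.*

*(b) With the higher-degree version in Appendix A.4, $\Lambda=C\alpha^{-2}$ and the running time is $n^{C\log^C(2K/\alpha)\log(2d)}$.*

The proof is in Appendices A.3 and A.4. The hinge losses $S(h)$ of $h$ equal $2$ on its training errors and $0$ elsewhere. Hence (4) gives the following.

**Corollary 1.** *In the setting of Theorem 1, let $m'=\lceil\Lambda m+\varepsilon n\rceil$. For all $m'<k'\le n$,*

$$\psi_{m',k'}(S(h))\le(1+\alpha)\,\psi_{m,k}(S(\theta)).$$

The output cannot be required to be linear. Any $K$ labelled points form $K$ sub-groups, so a linear output satisfying (4) would approximate the minimum number of halfspace errors within a polylogarithmic factor. By [2], this would place NP in randomized quasi-polynomial time.

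### 3.1 Classification with Outliers

**Corollary 2.** *Let $x$ follow any mixture of $K$ log-concave distributions, let the labels come from a halfspace, and let an $\eta$ fraction of the sample be replaced. In time $\mathrm{poly}(d,K,1/\varepsilon,1/\beta)$ one can find, with probability $1-\beta$, a classifier with error at most $C\log^C(2K)\,\eta+\varepsilon$. In quasi-polynomial time, with polynomially many examples, the error is at most $C\eta+\varepsilon$. For arbitrary labels and no replacements, both bounds hold with $\eta$ equal to the least error $\mathrm{opt}$ of a halfspace.*

The proof is in Appendix A.5. Error of order $\eta$ is unavoidable [18]. A sub-group of weight $p$ is misclassified at rate at most $(\Lambda\eta+\varepsilon)/p$, whereas the adversary can erase one of weight below $\eta$. So, up to the factor $\Lambda$, every minority that can be protected is protected.

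Earlier efficient learners fall into three groups.

- *One log-concave population.* Error $O(\eta)$ is known for homogeneous halfspaces under isotropic log-concave marginals [3], and for Gaussians with nasty noise [15]. For general halfspaces with adversarial labels and log-concave marginals, [13] obtains $\tilde O(\mathrm{opt})$ and [25] obtains $O(\mathrm{opt})$. These concern $K=1$, where Corollary 2 also gives a constant factor, though with a tree as output.
- *Mixtures with a margin.* The results of [24, 22, 1] assume a margin that is large relative to the spread of the components. That assumption lets them tolerate even constant noise rates. We allow the boundary to pass through any number of components, whose scales may differ without bound.
- *Estimating the mixture.* Robust estimation of Gaussian mixtures [4] takes polynomial time only for fixed $K$.

We know of no earlier polynomial-time learner with dimension-free error for arbitrary mixtures with a growing number of components.

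## 4 Multi-label Learning

Let each example carry a set $Y$ of $k$ labels out of $l$. A linear predictor $\Theta=(\theta_1,\dots,\theta_l)$ outputs the $k$ labels with the largest scores, with ties broken by index.

**Theorem 2.** *Let $x$ follow a mixture of $K$ log-concave distributions and let $Y$ be the output of a linear predictor. Suppose an $\eta$ fraction of the sample is replaced by arbitrary examples with $k$ labels. In time $\mathrm{poly}(d,K,l^k,1/\varepsilon,1/\beta)$ one can find, with probability $1-\beta$, a predictor $h$ with*

$$\Pr[h(x)\ne Y]\le C\,l\,\big(k\log(2Kl)\big)^C\eta+\varepsilon.$$

*For arbitrary label sets of size $k$ and no replacements, the bound holds with $\eta$ equal to the least error $\mathrm{opt}$ of a linear predictor.*

The proof is in Appendix A.5. The top-$k$ multi-label (TKML) loss of [17] is at least $1$ whenever the output set is wrong, so $\mathrm{opt}$ is at most the optimal TKML risk.

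For multi-class classification ($k=1$) under one Gaussian, Theorem 2 gives error $\tilde O(l)\,\mathrm{opt}+\varepsilon$. The bound of [11] for general linear predictors is $\tilde O(l^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$. Like that work, we reduce to pairs of labels.

## 5 Conclusion

On log-concave mixtures, the global optimum of AoRR can be approximately matched in polynomial time, and the number of sub-groups enters the cost of outliers only through its logarithm. The method uses ranked ranges to separate unusual examples and then learns on them too.

The exponents in our bounds are large, and we report no experiments. It remains open whether the constant factor of Theorem 1(b) is attainable in polynomial time.

## 6 Broader Impact

Removing outliers can remove real minorities. Corollary 2 limits this harm under the mixture assumption. It gives no protection to a sub-group that is smaller than the contamination.

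## References

[1] R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[3] P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.

[4] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.

[5] B. Barak, J. Kelner, and D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.

[6] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[7] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

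[8] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[9] N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 2002.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[11] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[12] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[13] I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[14] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

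[15] I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

[16] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[17] S. Hu, Y. Ying, X. Wang, and S. Lyu. Learning by minimizing the sum of ranked range. *NeurIPS*, 2020.

[18] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.

[19] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 1999.

[20] P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

[21] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

[22] J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. arXiv:2410.01186, 2024.

[23] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

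[24] K. Talwar. On the error resistance of hinge-loss minimization. *NeurIPS*, 2020.

[25] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

We use Borell's lemma for a slab and the dilation factor 23.

**Lemma 1** ([7]). *If $\nu$ is a log-concave probability measure and $u=\nu(|v^\top x|>r)\le\frac12$, then $\nu(|v^\top x|>23r)\le(2u)^{12}$.*

**Proof of Proposition 1.** Let $a=0.33$. For a fixed threshold, let $u,T,w$ be the masses of $\nu,p,\nu'$ outside $Q_1$, and let $z=\max\{u,T,w\}$. The sum in the proposition is at most $1-az+2(uT)^az^a$.

Either $2(uT)^az^a\le az/2$, or $z^{1-a}<(4/a)(uT)^a$. In the second case,

$$2(uT)^az^a\le2(4/a)^{a/(1-a)}(uT)^{a/(1-a)}\le7(uT)^{0.49}.$$

In both cases the sum is at most $1+\Delta(u,T)$, where

$$\Delta(u,T)=-\tfrac17\max\{u,T\}+7(uT)^{0.49}.$$

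If $\Delta>0$, then $u<49(uT)^{0.49}$, and so $(uT)^{0.51}<49T$. Hence we always have

$$\Delta(u,T)\le343\,T^{0.96}.\tag{5}$$

Now let $u,u'$ be the tails of $\nu$ at $r$ and $23r$, and let $\pi=t'/t^{3/4}\le\frac12$. We show that $\pi\Delta(u,t)+(1-\pi)\Delta(u',t')\le0$, using $t^2\le t'\le t\le2^{-70}$.

*Case 1: $u\le\sqrt t$.* Lemma 1 gives $u'\le(2\sqrt t)^{12}\le t^4\le(t')^2$. Therefore $\Delta(u',t')\le-t'/7+7(t')^{1.47}\le-t'/8$. By (5), the expectation is at most $343\,t't^{0.21}-t'/16\le0$.

*Case 2: $u>\sqrt t$.* Then $(ut)^{0.49}\le u\,t^{0.235}$, so $\Delta(u,t)\le-u/8\le-\sqrt t/8$. By (5), $\Delta(u',t')\le343\,t't^{-0.08}$. The expectation is at most $t'(343\,t^{-0.08}-t^{-0.25}/8)$. This is negative because $t^{-0.17}\ge2^{11.9}>8\cdot343$. ∎

### A.2 Proof of Proposition 2

**Lemma 2.** *Let $P\subseteq X$ with $|P|\ge(1-\rho)N$, and let $\mathcal G$ be a family of disjoint regular subsets of $P$, each of size at least $4\kappa_0\delta N$. If $v$ has no wide range on $X$, then for an absolute constant $C_1$,*

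$$\max_{G\in\mathcal G}v^\top\Sigma_Gv\le L\,v^\top\Sigma_Pv,\qquad\sum_{G\in\mathcal G}|G|(v^\top\Sigma_Gv)^2\le C_1N(v^\top\Sigma_Pv)^2.$$

**Proof.** If $v^\top\Sigma_Pv=0$, all terms vanish. Otherwise scale $v$ so that $v^\top\Sigma_Pv=1$. Let $r_i=2^{36}\,23^i$. By Markov's inequality, $T(r_0)\le\rho+2^{-72}\le t_0$.

Let $W_i$ be the total size of the sets $G$ with $v^\top\Sigma_Gv>2r_i^2$. Apply regularity with $M=v^{\otimes4}$ and the Paley–Zygmund inequality. At least a $1/(4\kappa_0)$ fraction of each such $G$ has $|v^\top x|>r_i$, so $T(r_i)\ge W_i/(4\kappa_0N)$.

If $W_i>0$, then $T(r_i)\ge\delta$. Since there is no wide range, $T(r_{j+1})<T(r_j)^2$ for all $j<i$, and so $T(r_i)<2^{-2^i}$. Therefore $W_i\le4\kappa_0N2^{-2^i}$ for every $i$, and $W_i=0$ once $2^i\ge\log(1/\delta)$.

The least such $i$ has $2^i\le2\log(1/\delta)$, so $2r_i^2\le2^{73}2^{10i}\le L$. This proves the first bound. The second holds with

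$$C_1=4r_0^4+16\kappa_0\sum_{i\ge0}r_{i+1}^42^{-2^i}.\qquad∎$$

**Proof of Proposition 2.** If $P$ is returned, fewer than $\rho N$ points were deleted and the optimum in Step 1 is at most $\kappa$. Taking $M\propto v^{\otimes4}$ gives $\mathbb E_PZ^4\le\kappa(\mathbb E_PZ^2)^2$ for $Z=v^\top x$. Hölder's inequality, $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, then gives (2).

Call one of the stably regular sets *active* while at least a $1-c_0$ fraction of it remains in $P$. Let $\mathcal G$ consist of the intersections of the active sets with $P$. In a round that reaches Step 3, Lemma 2 applies to every $v$ from Step 2. Hence

$$\sum_{G\in\mathcal G}|G|\,M(\Sigma_G,\Sigma_G)=\sum_{G\in\mathcal G}\sum_{z\in G}M(zz^\top,\Sigma_G)\le L\sum_{z\in P}M(zz^\top,\Sigma_P)\le L|P|.\tag{6}$$

By regularity, the sum of $\tau_M$ over these sets is at most $\kappa_0L|P|$. Its sum over $P$ exceeds $\kappa|P|/2$. So the deleted point belongs to an active set with conditional probability at most $2\kappa_0L/\kappa=c_0/8$.

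Let $J=\lceil\rho N\rceil$, and let $U$ count the deletions from sets that were active at the time. The sets that become inactive have total size at most $U/c_0$. Failure therefore implies $J\le U+U/c_0+\rho N/4$, and so $U\ge c_0J/4$. Since $U$ is stochastically dominated by $\mathrm{Bin}(J,c_0/8)$, Hoeffding's inequality gives the stated bound. ∎

### A.3 Proof of Theorem 1(a)

We need a moment bound, a bound on the size of the tree, and bounds for the failed and fitted leaves.

**Lemma 3** ([21, Theorem 1.2]). *If $Y$ is isotropic and log-concave and $A$ is symmetric, then $\mathrm{Var}(Y^\top AY)\le8\|A\|_F^2$.*

The next lemma follows the argument of [20]. See [23] for all degrees.

**Lemma 4.** *If $\nu$ is a log-concave probability measure and $\Sigma=\mathbb E_\nu\,xx^\top$, then $\mathbb E_\nu\,\tau_M\le72\,M(\Sigma,\Sigma)$ for all $M\in\mathcal M$.*

**Proof.** Write $x=b+UY$ with $Y$ isotropic and log-concave. The form $M'(A,A')=M(UAU^\top,UA'U^\top)$ is positive semidefinite, so $M'=\sum_iA_i\otimes A_i$ with symmetric $A_i$. By full symmetry,

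$$\sum_i\|A_i\|_F^2=\sum_{a,c}M'_{acac}=M'(I,I)=\sum_i(\mathrm{tr}A_i)^2.$$

Lemma 3 gives $\mathbb E\,\tau_M(UY)=\sum_i\mathbb E(Y^\top A_iY)^2\le9M(UU^\top,UU^\top)$.

The second derivative of $\tau_M$ in direction $z$ is $12M(xx^\top,zz^\top)\ge0$. So $\tau_M$ is convex, and $\tau_M(x)\le8\tau_M(b)+8\tau_M(UY)$. The lemma follows from $\Sigma=bb^\top+UU^\top$. ∎

For a cell $Q$, define

$$\Phi_j(Q)=\big(\mu_j(Q)\,N_+N_-/n^2\big)^{0.33}.$$

This adds a sub-group factor to the type of potential used for decision trees in [19]. Label cuts follow the idea of separating a region that is easy to classify, as in [6]; see also the partial learners of [13].

**Lemma 5.** *The tree has depth at most $D=\lceil(2/\delta)\ln(1/\zeta)\rceil+1$ and at most $W=3D/\zeta$ cells. For every $j$ and every observed sample, $\mathbb E\sum_{\mathrm{leaves}\ Q}\Phi_j(Q)\le1$.*

**Proof.** Consider a label cut, and let $Z=v^\top x$ and $z=\mathbb E_\sigma|Z|$. Since $\mathbb E_\sigma Z>0$, we have $\mathbb E_\sigma[Z]_+\ge z/2$, and so $\mathbb E_\sigma[Z\mathbb I_{Z>z/4}]\ge z/4$. By Cauchy–Schwarz and (2), the part $\{Z>z/4\}$ contains at least a $1/(16\kappa)$ fraction of $P_\sigma$. It therefore contains at least a $1/(32\kappa)$ fraction of $X_\sigma$.

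Since $\mathbb E_{-\sigma}[Z]_+<z/B$, the same part contains at most a $4/B+\rho\le5/B$ fraction of $X_{-\sigma}$. The sum of $\Phi_j$ over the two parts is thus at most

$$\Big((5/B)^{0.33}+1-\frac{0.33}{32\kappa}\Big)\Phi_j(Q)\le\Phi_j(Q).$$

For a range cut, the same bound holds in expectation by Proposition 1. Take $\nu$ to be $\mu_j$ conditioned on the convex cell $Q$, and $\nu'$ uniform on the other class. The case $\mu_j(Q)=0$ is trivial. So the sum of $\Phi_j$ over the current leaves is a supermartingale that starts at most at $1$.

In every part of either kind of cut, $N_+N_-$ is at most $1-\delta$ times its value in $Q$. A cell is cut only if both classes have at least $\zeta n$ points. Hence the depth is at most $D$, and at most $1/(2\zeta)$ cells are cut at each depth. ∎

Set $\Gamma=64d/\rho$ and $\omega=\min\{\rho\zeta/(32K\Gamma^2),\ \varepsilon/(6KW)\}$. Consider all intersections $E$ of at most $2D+3$ sets of the form $\{f>0\}$ or $\{f\ge0\}$, with $f$ a polynomial of degree at most 4. They form a class of VC dimension $O(Dd^4\log 2D)$.

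Let $\mathcal E$ be the event that, for every $j$ and every such $E$, the number of clean examples of sub-group $j$ in $E$ is within $\omega n$ of $n\mu_j(E)$. Let $e(Q)$ count the clean examples in $Q$ that the adversary removed, plus the examples it inserted in $Q$.

**Lemma 6.** *On $\mathcal E$, if a cell $Q$ has $N=N_\sigma\ge\zeta n$ and $e(Q)\le c_0\rho N/16$, then $X_\sigma$ satisfies the hypothesis of the second part of Proposition 2.*

**Proof.** For each sub-group $j$ with label $\sigma$, let $n_j=n\mu_j(Q)$. Those with $n_j<\rho N/(32K)$ contribute at most $\rho N/32+K\omega n\le\rho N/16$ points. For all others, the counts in $\mathcal E$ are accurate to within $\Gamma^{-2}n_j$.

Among the others, set aside the sub-groups that lost more than $c_0n_j$ examples in $Q$. Each has at most $2n_j$ points. Together with the inserted examples, they contribute at most $2e(Q)/c_0\le\rho N/8$ points.

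For each remaining $j$, let $\nu$ be $\mu_j$ conditioned on $Q$, with second moment matrix $\Sigma$. The ellipsoid

$$F=\{x:xx^\top\preceq\Gamma\Sigma\}=\{x\in\mathrm{range}\,\Sigma:\ x^\top\Sigma^+x\le\Gamma\}$$

is defined by two quadratic inequalities. By Markov's inequality, $\nu(F^c)\le d/\Gamma=\rho/64$. Let $G_j$ be the surviving examples of sub-group $j$ in $Q\cap F$. Then $n_j/2\le|G_j|\le2n_j$, so $|G_j|\ge\rho N/(64K)\ge8\kappa_0\delta N$.

At most $(\rho/64+2\Gamma^{-2})n_j\le\rho n_j/32$ examples of sub-group $j$ lie in $Q\setminus F$. These $n_j$ sum to at most $2N$, so this accounts for at most $\rho N/16$ points. In total, at most $\rho N/4$ points of $X_\sigma$ lie outside the sets $G_j$.

It remains to show that $G_j$ is stably regular. Let $G\subseteq G_j$ with $|G|\ge(1-c_0)|G_j|$, and let $M\in\mathcal M$. On $F$ we have $\tau_M\le\Gamma^2M(\Sigma,\Sigma)$. Integrate the counts of $Q\cap F\cap\{\tau_M>t\}$ over $t$ up to this bound and apply Lemma 4. This gives

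$$\sum_{x\in G}\tau_M(x)\le73\,n_jM(\Sigma,\Sigma).$$

By Lemma 4 and Paley–Zygmund, $\nu\big((v^\top x)^2\ge v^\top\Sigma v/2\big)\ge1/288$ for every $v$. The number of points of $G$ with this property is at least

$$\big(1/288-\rho/64-\Gamma^{-2}-3c_0\big)n_j\ge n_j/512.$$

Hence $|G|\Sigma_G\succeq2^{-10}n_j\Sigma$. Since $|G|\le2n_j$, we conclude that

$$\mathbb E_G\,\tau_M\le73\cdot2^{21}M(\Sigma_G,\Sigma_G)\le\kappa_0M(\Sigma_G,\Sigma_G).\qquad∎$$

**Lemma 7.** *Let $\gamma=\alpha^2/(64B^4\kappa)$. In a fitted leaf, take any $\theta$ and any subset $O$ of the leaf's examples. Let $H$ be the total hinge loss of $\theta$ on the leaf's other examples. Then $h$ makes at most $(1+\alpha)H/2+2|O|/\gamma$ training errors in the leaf.*

**Proof.** The number of errors is at most $\min_\sigma N_\sigma\le2\min_\sigma|P_\sigma|$. So we may assume $|O|\le\gamma\min_\sigma|P_\sigma|$. By symmetry, assume $|P_+|\ge|P_-|$. Put

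$$\ell_\sigma=\mathbb E_\sigma[1-\sigma\theta^\top x]_+,\qquad b=\min\{B,\ |P_+|/|P_-|\},\qquad H_0=|P_-|(b\ell_++\ell_-).$$

We first show that removing $O$ changes little. For $Z=1-\sigma\theta^\top x$, condition (3) gives

$$\mathbb E_\sigma|Z|=2\ell_\sigma+\mathbb E_\sigma[-Z]\le2\ell_\sigma+B\,\mathbb E_{-\sigma}[-Z]_+\le B(\ell_++\ell_-).$$

By Cauchy–Schwarz and (2), the points of $O$ contribute at most $B\sqrt{\gamma\kappa}\,(\ell_++\ell_-)$ to $\ell_\sigma$. Since $1\le b\le B$,

$$H\ge\big(1-2B^2\sqrt{\gamma\kappa}\big)H_0=(1-\alpha/4)H_0.$$

Condition (3) also gives $\ell_-\ge2-\mathbb E_-[1-\theta^\top x]\ge2-B\ell_+$. Thus $H_0\ge2b|P_-|/B$. There are two cases.

1. If $b=B$, the constant prediction $+1$ makes $N_-\le(1+2\rho)|P_-|\le(1+2\rho)H_0/2$ errors.
2. If $b<B$, then $H_0$ is the total hinge loss of $\theta$ on $P_+\cup P_-$, which is at least that of $\hat\theta$. A threshold $c$ uniform in $[-1,1]$ misclassifies $(x,y)$ with probability at most $[1-y\hat\theta^\top x]_+/2$. The points outside $P_+\cup P_-$ number at most $4\rho|P_+|\le2\rho BH_0$. So the best threshold makes at most $(1+4\rho B)H_0/2$ errors.

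In both cases there are at most $(1+\alpha/4)H_0/2\le(1+\alpha)H/2$ errors. ∎

**Proof of Theorem 1(a).** The quantities $1/\rho$, $1/\zeta$, $D$, $W$ and $1/\omega$ are polynomial in $dK/(\alpha\beta\varepsilon)$. By Lemma 5, the running time is polynomial, and $h$ belongs to a fixed class of VC dimension $O(Wd\log W)$. For large enough $C$, each of the following holds with probability at least $1-\beta/4$.

- The event $\mathcal E$ occurs, by the VC inequality.
- $\mathcal R(h)$ exceeds the error of $h$ on the clean sample by at most $\varepsilon/3$, by the VC inequality.
- No run of Algorithm 1 that meets the hypothesis of Proposition 2 fails. There are at most $2W$ runs, each with $N\ge\zeta n$.
- $\sum_j\sum_{\mathrm{leaves}}\Phi_j(Q)\le4K/\beta$, by Lemma 5 and Markov's inequality.

Assume all four. Note that $\sum_{\mathrm{leaves}}e(Q)\le2m$. We count training errors by type of leaf.

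*Small leaves.* Such a leaf has $N=\min_\sigma N_\sigma<\zeta n$ errors, and $N\le e(Q)+K\omega n+n\sum_j\mu_j(Q)$. So either $N\le2e(Q)+2K\omega n$, or some $j$ has $\mu_j(Q)\ge N/(2Kn)$. In the second case $\Phi_j(Q)\ge(N/n)^{0.99}/(2K)$, which gives $N\le2K\zeta^{0.01}n\,\Phi_j(Q)$. By the choice of $\omega$ and $\zeta$, the small leaves have at most $4m+2\varepsilon n/3$ errors.

*Failed leaves.* If the run on $X_\sigma$ failed, Lemma 6 gives $N_\sigma<16e(Q)/(c_0\rho)$. These leaves have at most $32m/(c_0\rho)$ errors.

*Fitted leaves.* Take any $\theta'$, and let $O$ be the $m$ examples on which its hinge loss is largest. Let $H(\theta')$ be its total hinge loss outside $O$. By Lemma 7, these leaves have at most $(1+\alpha)H(\theta')/2+2m/\gamma$ errors.

Also $\mathcal R(h)\le\widehat{\mathcal R}(h)+m/n+\varepsilon/3$. This proves (4) with $H(\theta')$ in place of $\psi_{m,k}(S(\theta))$, and with

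$$\Lambda=\frac2\gamma+\frac{32}{c_0\rho}+5=O(\kappa^{17}/\alpha^2).\tag{7}$$

It remains to choose $\theta'$. Let $g$ be a subgradient of $s$ at $0$, so that $s(z)\ge[1+gz]_+$. The hinge losses $\tilde s_i$ of $-g\theta$ are then at most the corresponding losses in $S(\theta)$. Their $(m,k)$ ranked sum $\tilde\psi$ satisfies $\tilde\psi\le\psi_{m,k}(S(\theta))<k-m$. In particular, $\lambda=\tilde s_{[k]}<1$.

Take $\theta'=-g\theta/(1-\lambda)$. Its hinge losses are $[\tilde s_i-\lambda]_+/(1-\lambda)$, so

$$H(\theta')=\frac{\tilde\psi-(k-m)\lambda}{1-\lambda}\le\tilde\psi\le\psi_{m,k}(S(\theta)).\qquad∎$$

### A.4 Proof of Theorem 1(b)

The factor $L$ enters $\kappa$ only through (6). We change Steps 1 and 2 so that the left side of (6) is at most $2(C_1+1)|P|$. We can then take the absolute constant $\kappa=2^{45}(C_1+1)$ in (1). All other steps are unchanged, and (7) gives $\Lambda=O(\alpha^{-2})$. The entropy argument is adapted from [8, 5].

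**The modified steps.** Work in the span of $P$, in coordinates with $\Sigma_P=I$. Let $q=\lceil2L^2\ln(2d)\rceil$. In Step 1, optimize over $M=\tilde{\mathbb E}\,v^{\otimes4}$, where $\tilde{\mathbb E}$ is a linear functional on polynomials in $v$ of degree at most $2q+8$ such that

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0,\qquad\tilde{\mathbb E}[(\|v\|^2-1)f]=0$$

whenever the degrees allow. This is a semidefinite program, and $M\in\mathcal M$. Evaluation at any unit vector is feasible, so (2) still follows.

For a tuple $\xi=(z_1,\dots,z_i)\in P^i$ with $0\le i\le q$, put $f_\xi=\prod_j(v^\top z_j)^2$. If $\tilde{\mathbb E}f_\xi>0$, define

$$V_\xi=\frac{\tilde{\mathbb E}[f_\xi\,vv^\top]}{\tilde{\mathbb E}f_\xi},\qquad M_\xi=\frac{\tilde{\mathbb E}[f_\xi\,v^{\otimes4}]}{\tilde{\mathbb E}f_\xi}.$$

Each $V_\xi$ is positive semidefinite with trace 1. In Step 2, test an orthonormal eigenbasis of every $V_\xi$ and every $V_{\xi z}-V_\xi$ for wide ranges. A round takes time $n^{O(q)}$.

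**Choosing the length of the tuple.** Draw $\xi\in P^i$ with probability $\tilde{\mathbb E}f_\xi/|P|^i$. Since $\mathbb E_P(v^\top z)^2=\|v\|^2$, these distributions are consistent. Given $\xi$, the next point $z$ has probability $z^\top V_\xi z/|P|$. Both $V_\xi$ and $M_\xi$ are martingales; tuples of probability zero contribute nothing, by Cauchy–Schwarz.

The entropy $-\mathrm{tr}(V_\xi\ln V_\xi)$ lies in $[0,\ln d]$. Its expected drop in one step equals the expected relative entropy of $V_{\xi z}$ with respect to $V_\xi$. By the quantum Pinsker inequality, this is at least $\frac12\mathbb E\|V_{\xi z}-V_\xi\|_1^2$, where $\|\cdot\|_1$ is the trace norm. So for some length $i<q$,

$$\mathbb E\|V_{\xi z}-V_\xi\|_1\le1/L.\tag{8}$$

**The bound replacing (6).** Suppose Step 2 finds no wide range. Apply the first bound of Lemma 2 to the eigenvectors of $V_{\xi z}-V_\xi$. Then

$$\begin{aligned}\sum_{G}|G|\,M_\xi(\Sigma_G,\Sigma_G)&=\sum_G\sum_{z\in G}(z^\top V_\xi z)\,\mathrm{tr}(V_{\xi z}\Sigma_G)\\&\le\sum_G|G|\,\big(\mathrm{tr}\,V_\xi\Sigma_G\big)^2+L\sum_{z\in P}(z^\top V_\xi z)\,\|V_{\xi z}-V_\xi\|_1.\end{aligned}$$

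The first term is at most $C_1N$, by Jensen's inequality over the eigenvectors of $V_\xi$ and the second bound of Lemma 2. By (8), the second term has expectation at most $|P|$. Since $\mathbb EM_\xi=M$ and $N\le2|P|$, the left side of (6) is at most $2(C_1+1)|P|$. ∎

### A.5 Proofs of Corollary 2 and Theorem 2

**Proof of Corollary 2.** The halfspace divides each component into two log-concave sub-groups. After a small shift of the intercept, it separates the finite clean sample strictly. A large multiple $\theta$ therefore has zero hinge loss on every clean example, and $\psi_{m_0,m_0+1}(S(\theta))=0$. Apply Theorem 1 with $\alpha=1$ and $2K$ sub-groups. The case $m_0=n$ is trivial.

For arbitrary labels, fix a halfspace with error at most $\mathrm{opt}+\varepsilon'$. Treat its labels as clean and the disagreeing examples as replaced. By Hoeffding's inequality, $m_0\le(\mathrm{opt}+2\varepsilon')n$ with high probability. Measuring error against the actual labels adds at most $\mathrm{opt}+\varepsilon'$. Take $\varepsilon'$ of order $\varepsilon/\Lambda$. ∎

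**Proof of Theorem 2.** For each pair of labels $\{a,b\}$, form a binary problem with one extra coordinate. If $Y$ contains exactly one of $a$ and $b$, map the example to $(0,x)$, with label $+1$ for $a$ and $-1$ for $b$. Map every other example to one fixed point with extra coordinate $1$ and label $+1$.

The region on which a linear predictor outputs a given $k$-set is convex. So the binary problem has at most $K\binom lk+1$ sub-groups. Its clean sample is strictly separated by $\theta_a-\theta_b$, after a small shift and with a large weight on the extra coordinate.

Let $m_{ab}$ count the replacements that change this binary sample. Such a replacement has an old or a new label set containing exactly one of $a$ and $b$. Hence $\sum_{\{a,b\}}m_{ab}\le2k(l-k)\eta n$.

Apply Theorem 1(a) to each pair, with $\alpha=1$, accuracy $\varepsilon/l^2$ and failure probability $\beta/l^2$. The errors of the resulting classifiers sum to at most $2kl\Lambda\eta+\varepsilon$, where $\Lambda\le C(k\log(2Kl))^C$.

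At a test point $x$, output the $k$ labels that win the most pairwise comparisons at $(0,x)$. Suppose all comparisons between $Y$ and its complement are correct. Then each label in $Y$ wins at least $l-k$ times and each other label wins at most $l-k-1$ times, so the output is $Y$. A union bound gives the claim. Arbitrary label sets are handled as in Corollary 2. ∎
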